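\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{asp}{Assumption}

\title{A Short Analysis of Knowledge Transfer in the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In knowledge transfer, a student network fits the labels while its hidden units are penalized for deviating from features supplied by a teacher. The main theorem of Panahi, Rahbar, Bhattacharyya, Dubhashi and Haghir Chehreghani says that gradient flow takes a wide two layer student to an explicit weighted average of the labels and the teacher's prediction. We prove it in about half a page. The penalty pulls each unit back toward its initial position, while the labels push on it with a force of only $O(1/\sqrt m)$, where $m$ is the width. Hence no unit can leave a small ball, and the limit follows by summing the stationarity equations. The same observation gives the expansion of the trajectory into exponential modes. We also make explicit a spectral condition that the original proof uses tacitly, weaken it, and show that the weakened condition is optimal in its dependence on $m$.
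\end{abstract}

\section{Introduction}
A trained model can help to train another one. Learning with privileged information \cite{vapnik} and distillation \cite{hinton} are two forms of this idea, and \cite{lopez} places them in a common framework. Distillation of linear classifiers is analyzed in \cite{phuong}. For nonlinear networks, a natural setting is the kernel regime \cite{jacot,du}, where the Gram matrices that govern training barely change.

Panahi et al.\ \cite{panahi} study a two layer student in this regime. Their main result, Theorem 1, identifies the final output of the student, and their Theorem 2 describes how it is approached. The two are proved together through five lemmas. A Banach fixed point argument compares the flow with a linear system, three estimates lead from the integrated residual to the drift of the kernel, and a continuation argument closes the loop. The linear system is then solved through its poles and its left and right eigenvectors. The result is applied to co-distillation in \cite{seo}, which sketches the linear part and refers to \cite{panahi} for the details. We know of no other proof.

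General criteria for lazy training \cite{chizat,chatterjee} do not give the theorem directly. Applied to the map from weights to hidden features, they require the initial residual to be small relative to the conditioning and smoothness of that map. Here the residual may be an arbitrarily large constant, and the smoothness does not improve with the width.

Closer to our approach is the work on penalizing the distance of the weights from initialization \cite{hu}. That penalty is shown to preserve the kernel regime in \cite{calvo}, through exponential decay of the gradient. The view of distillation as a restoring force appears, in a local quadratic model, in \cite{jiang}. Our tool is the classical Lyapunov argument for a stable equilibrium under a small persistent perturbation \cite[Section 9.2]{khalil}. What we add is that it applies to each hidden unit separately, before anything is known about convergence.

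\medskip\noindent{\bf Contributions}:\\
i) We prove the main theorem of \cite{panahi} from the monotonicity of the loss and one Taylor estimate (Theorem~\ref{thm:1}). The proof needs no comparison with a linear system, no fixed point argument, no poles and no convergence rate.\\
ii) We derive the other two theorems of \cite{panahi} by writing the dynamics in symmetric form (Theorems~\ref{thm:2} and~\ref{thm:3}).\\
iii) We show that the results are false without a quantitative spectral condition, and that ours have the optimal order (Proposition~\ref{prop}).

\section{Problem Formulation}
We use the model of \cite{panahi}. The data are $x_1,\dots,x_n$, with label vector $y\in\mathbb R^n$. On these data, the $k$th hidden unit and the student produce the vectors
\[
f_k=\big(\sigma(w_k^Tx_i)\big)_{i=1}^n,\qquad f=\sum_{k=1}^m c_kf_k,\qquad c_k=\frac{a_k}{\sqrt m}.
\]
Only the weights $w_k$ are trained. The teacher supplies vectors $\phi_1,\dots,\phi_m\in\mathbb R^n$, and the loss is
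\[
E=\|y-f\|^2+\lambda\sum_k\|\phi_k-f_k\|^2 .
\]
Norms are Euclidean or operator norms. The activation $\sigma$, the sample size $n$ and the parameter $\lambda>0$ stay fixed as $m$ grows.

Let $L(w)$ be the matrix with columns $\sigma'(w^Tx_i)x_i$, and put $L_k(t)=L(w_k(t))$. Thus $L_k^T$ is the Jacobian of $f_k$ with respect to $w_k$. The gradient flow of $E/2$ is
\begin{equation}\label{eq:flow}
\dot w_k=-L_k(t)\,g_k,\qquad g_k=c_k(f-y)+\lambda(f_k-\phi_k).
\end{equation}
We ask where $f(t)$ ends up and how it gets there.

\section{Main Results on Dynamics}
{\bf Definitions}: Put $a=\sum_kc_k^2$, and let $b=\sum_kc_k\phi_k$ be the teacher's prediction. The Gram matrix of unit $k$ is $H_k(t)=L_k(t)^TL_k(t)$. Write $H_k=H_k(0)$, and let $\sigma_0$ be the smallest eigenvalue of any of $H_1,\dots,H_m$. As in \cite{panahi}, let
\[
T(s)=\sum_kc_k^2(sI+\lambda H_k)^{-1}H_k .
\]
A \emph{pole} is a number $p_j>0$ such that $T(-p_j)$ is defined and $T(-p_j)v^j=-v^j$ for some $v^j\ne0$. The smallest pole is $p_{\min}$. Assumptions 1--3 below are taken from \cite{panahi} and are listed in Section~\ref{sec:asp}.

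\subsection{Where does the student end up?}
\begin{theorem}\label{thm:1}
Under Assumptions 1 and 2 there is a constant $K$, independent of $m$, with the following property. If $\sigma_0>K/\sqrt m$, then the flow \eqref{eq:flow} exists for all $t\ge0$ and
\[
\lim_{t\to\infty}f(t)=f_\infty:=\frac1{a+\lambda}\Big(ay+\lambda\sum_k\frac{a_k\phi_k}{\sqrt m}\Big).
\]
\end{theorem}
In \cite{panahi}, $\sigma_0$ is tacitly bounded away from zero (see Section~\ref{sec:remarks}). Our condition then says only that $m$ is large. The formula is exact, with no $o_m(1)$ term.

\subsection{How does it get there?}
\begin{theorem}\label{thm:2}
Suppose that Assumption 3 and the hypotheses of Theorem~\ref{thm:1} hold. Define $f_{k,\infty}=\phi_k+\frac{c_k}{\lambda}(y-f_\infty)$ and
\[
\alpha_j=\sum_kc_k\big\langle v^j,(p_jI-\lambda H_k)^{-1}(f_{k,\infty}-f_k(0))\big\rangle,\qquad
u^j=\frac{-v^j}{\sum_kc_k^2\langle v^j,H_k(p_jI-\lambda H_k)^{-2}v^j\rangle}.
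\]
Then
\[
f(t)=f_\infty+\sum_{j=1}^{nm}e^{-p_jt}\alpha_ju^j+R(t),\qquad
\int_0^\infty\|R(t)\|\,dt=O\Big(\frac1{\sigma_0^2\sqrt m}\Big).
\]
\end{theorem}
So the remainder is $o_m(1)$ in the $L_1$ sense of \cite{panahi} whenever $\sigma_0m^{1/4}\to\infty$.

The display in \cite[Theorem 2]{panahi} stops the sum at $n$, has $c_k^2H_k$ where our $\alpha_j$ has $c_k$, and leaves $u^j$ undefined. We read these as misprints. The proof there identifies the sum with the response of the system in which each $H_k(t)$ is frozen at $H_k$, and our formula is exactly that response. Our weights also agree with the left eigenvectors in \cite[Lemma 5]{panahi}.

\subsection{Further Remarks}\label{sec:remarks}
{\bf Location of the poles:} The lower bound in the next result is Theorem 3 of \cite{panahi}.
\begin{theorem}\label{thm:3}
Under Assumption 3, $\lambda\sigma_0\le p_{\min}\le(\lambda+a)\sigma_0$.
\end{theorem}

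\noindent{\bf On the spectral condition:} By the upper bound, the pole assumption of \cite{panahi} already forces $\sigma_0>0$. Moreover, the proof in \cite{panahi} treats a quantity $C_0$, which is proportional to $p_{\min}^{-2}$, as a constant independent of $m$. This amounts to keeping $\sigma_0$ bounded away from zero. Our conditions are weaker, and their order cannot be improved.
\begin{proposition}\label{prop}
For all large $m$ there are instances that satisfy all six assumptions listed in \cite{panahi}, with $\phi_k=f_k(0)$, in which
\begin{itemize}
\item[(a)] $\sigma_0=1/(2\sqrt m)$ and $\|f(t)-f_\infty\|\ge1/2$ for all $t$; or, respectively,
\item[(b)] $\sigma_0=m^{-1/4}$ and $\int_0^\infty\|R(t)\|\,dt\ge1/8$.
\end{itemize}
\end{proposition}

\section{Analysis and Insights}
The method of \cite{du}, which \cite{panahi} follows, maintains three statements together. A stable kernel makes the residual decay, an integrable residual keeps the weights close to their initial values, and nearby weights keep the kernel stable. Without a teacher, the middle step gains a factor $1/\sqrt m$ from the coefficient $c_k$ in $\dot w_k$. With a teacher this step is delicate, because the term $\lambda(f_k-\phi_k)$ in \eqref{eq:flow} carries no such factor. (The identity for $w_k(t)-w_k(0)$ in \cite[Lemma 4]{panahi} puts $c_k$ in front of the whole velocity, and so does not account for this term.)

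We use that term to confine the weights. Since the loss decreases, $f-y$ stays bounded. Therefore, whatever the other units do,
\[
\dot w_k=-\lambda L_k(t)\big[f_k(t)-f_k(0)+O(1/\sqrt m)\big].
\]
To first order, $f_k(t)-f_k(0)$ is $L_k^T(w_k(t)-w_k(0))$. Each unit thus behaves like a spring under a small load. It is enough to check that its velocity points inward on one sphere around $w_k(0)$, and the length of its path never has to be estimated.

\section{Proofs}
\subsection{The Assumptions}\label{sec:asp}
\begin{asp}
The derivative $\sigma'$ is Lipschitz, and $\|x_i\|$ and $|a_k|$ are uniformly bounded.
\end{asp}
\begin{asp}
$\max_k\|\phi_k-f_k(0)\|=O(1/\sqrt m)$ and $\|y-b\|=O(1)$.
\end{asp}
\begin{asp}
There are $nm$ distinct poles $p_1,\dots,p_{nm}$.
\end{asp}
The first is contained in Assumptions 3 and 5 of \cite{panahi}; in both papers it excludes ReLU, whose derivative jumps. The second is their Assumption 4, and it covers the $O(1/m)$ initialization in the statement of their Theorem 1. The third comes from their definition of the poles and their Assumption 2. It rules out $\lambda=0$ when $m\ge2$, and we do not need it for Theorem~\ref{thm:1}.

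We use Assumptions 1 and 2 through two numbers, $\beta$ and $\varepsilon$. With $X=[x_1\cdots x_n]$ we have $L(w)=X\operatorname{diag}(\sigma'(w^Tx_i))$. Hence $L$ is Lipschitz with constant
\[
\beta=\operatorname{Lip}(\sigma')\,\|X\|\max_i\|x_i\|=O(1).
\]
Also $\|y-f(0)\|\le\|y-b\|+\sum_k|c_k|\|\phi_k-f_k(0)\|=O(1)$, so the initial loss $E_0$ is $O(1)$. We can therefore take $\varepsilon$ to be a positive constant times $1/\sqrt m$ such that
\[
\|\phi_k-f_k(0)\|+|c_k|\sqrt{E_0}/\lambda\le\varepsilon\qquad\text{for all }k .
\]
Choose $K$ so that $\sigma_0>K/\sqrt m$ implies $\sigma_0>9\beta\varepsilon$.

\subsection{Proof of Theorem 1}
\begin{lemma}\label{lem}
If $\sigma_0>9\beta\varepsilon$, then the flow exists for all $t\ge0$, and $\|w_k(t)-w_k(0)\|<\rho:=3\varepsilon/\sqrt{\sigma_0}$ for all $k$ and $t$.
\end{lemma}
\begin{proof}
The vector field is locally Lipschitz, so the flow exists as long as it stays bounded. The loss does not increase, so $\|f-y\|\le\sqrt{E_0}$, and \eqref{eq:flow} gives
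\begin{equation}\label{eq:force}
\big\|g_k/\lambda-(f_k(t)-f_k(0))\big\|\le\varepsilon .
\end{equation}
Suppose that $t$ is the first time at which some displacement $d=w_k(t)-w_k(0)$ has norm $\rho$. Put $z=L_k(t)^Td$, and note that $\beta\rho^2\le\varepsilon$.

By \eqref{eq:flow}, $d$ lies in the span of the $x_i$. As $H_k$ is nonsingular, the columns of $L_k(0)$ are nonzero multiples of the $x_i$, so $d$ lies in their span too. Hence $\|L_k(0)^Td\|\ge\sqrt{\sigma_0}\,\rho=3\varepsilon$, and
\[
\|z\|\ge3\varepsilon-\beta\rho^2\ge2\varepsilon .
\]
Taylor's formula at $w_k(t)$ gives $\|f_k(t)-f_k(0)-z\|\le\beta\rho^2/2\le\varepsilon/2$. With \eqref{eq:force}, this yields $\|g_k/\lambda-z\|\le3\varepsilon/2<\|z\|$. Therefore
\[
\tfrac{d}{dt}\|w_k(t)-w_k(0)\|^2=-2\langle z,g_k\rangle<0,
\]
which is impossible at the first time that the norm reaches $\rho$.
\end{proof}

By the lemma, $\|L_k(t)-L_k(0)\|\le\beta\rho\le\sqrt{\sigma_0}/3$ for all $t$. Thus
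\[
-\dot E=2\sum_k\|L_k(t)g_k\|^2\ge\tfrac89\,\sigma_0\sum_k\|g_k\|^2 .
\]
Since $E\ge0$, each $g_k$ is square integrable on $[0,\infty)$. It is also Lipschitz in $t$, because the weights, and hence their velocities, are bounded. So $g_k\to0$, and
\begin{equation}\label{eq:sum}
(a+\lambda)(f-f_\infty)=a(f-y)+\lambda(f-b)=\sum_kc_kg_k
\end{equation}
tends to zero. This proves Theorem~\ref{thm:1}.\qed

\subsection{Proof of Theorems 2 and 3}
{\bf Symmetric form.} Following \cite{panahi}, stack the vectors $f_k-f_{k,\infty}$ into $\eta\in\mathbb R^{nm}$. Stack the $g_k$ into $g$, and put
\[
C=[c_1I\ \cdots\ c_mI],\qquad M=\lambda I+C^TC,\qquad D(t)=\operatorname{diag}(H_1(t),\dots,H_m(t)).
\]
The definitions give $\sum_kc_kf_{k,\infty}=f_\infty$, so $C\eta=f-f_\infty$ and $g=M\eta$. By the chain rule, $\dot\eta=-D(t)M\eta$. The standard substitution $\xi=M^{1/2}\eta$ makes this system symmetric:
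\[
\dot\xi=-S(t)\xi,\qquad S(t)=M^{1/2}D(t)M^{1/2}.
\]
As a function of the stacked features, $E$ is a nonnegative quadratic with gradient $2M\eta$. It therefore equals $\|\xi\|^2$ plus a nonnegative constant, and $\|\xi(0)\|^2\le E_0$. Write $D=D(0)$ and $S=S(0)$, and let $\bar\eta(t)=e^{-DMt}\eta(0)$ solve the frozen system.

\medskip\noindent{\bf The poles.} Put $r^j=D(p_jI-\lambda D)^{-1}C^Tv^j$. Then $Cr^j=-T(-p_j)v^j=v^j\neq0$, and so
\[
Mr^j=\lambda r^j+C^Tv^j=p_j(p_jI-\lambda D)^{-1}C^Tv^j,\qquad DMr^j=p_jr^j .
\]
By Assumption 3, the $p_j$ are thus all the eigenvalues of $S$, and the vectors $M^{1/2}r^j$ form an orthogonal eigenbasis. The matrix $S$ has the same eigenvalues as $D^{1/2}MD^{1/2}$, which lies between $\lambda D$ and $(\lambda+a)D$ because $CC^T=aI$. This proves Theorem~\ref{thm:3}. Expanding in the eigenbasis and inserting the formulas for $r^j$ and $Mr^j$ gives
\[
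C\bar\eta(t)=\sum_je^{-p_jt}\frac{\langle Mr^j,\eta(0)\rangle}{\langle Mr^j,r^j\rangle}\,v^j=\sum_je^{-p_jt}\alpha_ju^j .
\]

\noindent{\bf The remainder.} We now have $R=C(\eta-\bar\eta)$. Since $C^TC\preceq M$, it suffices to bound $\zeta=M^{1/2}(\eta-\bar\eta)$, which satisfies
\[
\dot\zeta=-S\zeta-(S(t)-S)\xi,\qquad\zeta(0)=0 .
\]
Put $\theta=3\beta\varepsilon/\sigma_0<1/3$. Lemma~\ref{lem} gives $\|(L_k(t)-L_k(0))v\|\le\theta\|L_k(0)v\|$ for every $v$. Hence
\[
(1-\theta)^2S\preceq S(t)\preceq(1+\theta)^2S,\qquad\text{and in particular}\qquad -3\theta S\preceq S(t)-S\preceq3\theta S.
\]
Writing $\|v\|_S^2=v^TSv$, we obtain
\begin{align*}
\tfrac d{dt}\|\xi\|^2&\le-\tfrac89\|\xi\|_S^2,\\
\tfrac d{dt}\|\zeta\|^2&\le-2\|\zeta\|_S^2+6\theta\|\zeta\|_S\|\xi\|_S\le-\|\zeta\|_S^2+9\theta^2\|\xi\|_S^2 .
\end{align*}
As $25\cdot\frac89-9>\frac{25}2$, the function $W=\|\zeta\|^2+25\theta^2\|\xi\|^2$ satisfies $\dot W\le-p_{\min}W/2$. Also $W(0)\le25\theta^2E_0$. Therefore $\|R(t)\|\le5\theta\sqrt{E_0}\,e^{-p_{\min}t/4}$, and
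\[
\int_0^\infty\|R(t)\|\,dt\le\frac{20\,\theta\sqrt{E_0}}{p_{\min}}\le\frac{60\,\beta\varepsilon\sqrt{E_0}}{\lambda\sigma_0^2}.
\]
This proves Theorem~\ref{thm:2}.\qed

\subsection{Proof of Proposition 1}
Take $n=1$, $x_1=1$ and $a_k=\lambda=1$. Let $\sigma(w)=w^2/2$ for $|w|\le1$ and $\sigma(w)=|w|-1/2$ otherwise, so that both $\sigma$ and $\sigma'$ are Lipschitz. Given $0<h\le1/2$, choose distinct initial weights in $[\sqrt h,\sqrt{2h}]$, the smallest being $\sqrt h$. Let the teacher be the initial student, so that $\phi_k=f_k(0)\in[h/2,h]$, and put $y=b-2$. Then
\[
H_k=2\phi_k,\qquad\sigma_0=h,\qquad f_\infty=b-1 .
\]
The $H_k$ are distinct. The pole equation $\frac1m\sum_kH_k/(p-H_k)=1$ has one root between each two consecutive values of $H_k$ and one above the largest. This verifies Assumptions 1 and 2 of \cite{panahi}. Their Assumptions 3--5 are immediate, and their Assumption 6 asks that $\sum_k\phi_k^2/m$ be bounded, which it is.

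(a) Let $h=1/(2\sqrt m)$. Then $b\le\sqrt m\,h=1/2$, so $f_\infty\le-1/2$. But $f(t)\ge0$, because $\sigma\ge0$.

(b) Let $h=m^{-1/4}$ with $m$ large. Lemma~\ref{lem} applies with $\beta=1$, $\varepsilon=2/\sqrt m$ and $\rho=6m^{-3/8}$, and it keeps all weights in $(0,1)$. Hence $\dot f_k=-2f_kg_k$. In the frozen system, marked by bars, $\dot{\bar f}_k=-2\phi_k\bar g_k$. In both systems the $k$th feature runs from $\phi_k$ to $f_{k,\infty}=(1-\tau_k)\phi_k$, where $\tau_k=1/(\sqrt m\,\phi_k)\in[m^{-1/4},2m^{-1/4}]$. Thus
\[
\int_0^\infty(g_k-\bar g_k)\,dt=\frac{-\log(1-\tau_k)-\tau_k}2\ge\frac{\tau_k^2}4\ge\frac1{4\sqrt m}.
\]
Identity \eqref{eq:sum} holds in both systems, so $2R=m^{-1/2}\sum_k(g_k-\bar g_k)$. It follows that $\int_0^\infty R\,dt\ge1/8$.\qed

\section{Conclusions}
In the model of \cite{panahi}, the teacher's penalty is itself what keeps the student in the kernel regime. It confines each unit to a small ball, and this alone determines the final output. Spectral analysis is needed only to describe the transient, where it reduces to diagonalizing one symmetric matrix. The resulting conditions on the initial Gram matrices have the optimal order in the width, both for the limit and for the $L_1$ expansion.

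\end{document}
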